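# Universal decision-making dynamics in cooperative hypernetworks above the deadlock threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines at which levels of social effort the hypernetwork decision-making model of Fontan and Zhang can fail to settle, and what it can do instead. The agents share a real-analytic sigmoidal nonlinearity, all weights are positive, and the pairwise ties form a connected undirected graph. We consider hypernetworks with prescribed proportions of pairwise and higher-order interactions, and graphs with a single added triad. Each class has an explicit deadlock threshold, up to which every trajectory converges. We prove that at every larger effort, every smooth flow on a closed manifold occurs, up to an arbitrarily small error, on a locally attracting invariant manifold of a suitably chosen hypernetwork of the class. Only one hyperedge needs to be weighted differently by its members. One can further require either that almost all agents follow a prescribed function of the flow, with values in the largest possible range, or that the weights of the exceptional hyperedge be arbitrarily close to equal. In particular, periodic reversals of the majority and strange attractors are possible throughout the bistability interval of the model.

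## I. Introduction

A basic question about higher-order interactions is which collective behaviors they make possible that pairwise interactions do not [2]. In cooperative decision-making, the pairwise case is very restrictive. Agents who exchange opinions through sigmoidal functions over a cooperative network [3], [4] form a monotone system. Almost every trajectory approaches the set of equilibria, and no periodic orbit attracts, even if the ties are asymmetric [7].

Fontan and Zhang [1] extended this model to hypernetworks. They showed that triads unfold the pitchfork bifurcation of the pairwise model. When all agents devote the same share of their interactions to triads, the deadlock state is globally stable for social effort $\pi$ below a threshold $\pi^*$. On an interval $(\pi^*,\pi_1)$ it remains locally stable and coexists with a collective decision. They interpret this as an alternative between deadlock and decision, and they leave the analysis for general interaction orders open.

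In this work, we ask what else the community can do. We treat two classes: hypernetworks of any order with prescribed shares of pairwise and higher-order interactions, and undirected graphs with one added triad, for which $\pi^*=1$. The sigmoid is real analytic and common to all agents. We prove the following for both classes.

1. For $\pi\le\pi^*$, every trajectory converges (Lemma 3).
2. For every $\pi>\pi^*$, every smooth flow on a closed manifold is reproduced, to any accuracy, on a locally attracting invariant manifold of some hypernetwork in the class. All but an arbitrarily small fraction of the agents can be made to follow a prescribed function of the flow, with values in an explicit and optimal range (Theorem 1).
3. In these hypernetworks, all hyperedges but one are *reciprocal*, meaning that their members give them equal weights. If the opinions of the majority are not prescribed, the weights of the remaining hyperedge can be arbitrarily close to equal (Theorem 2).

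Thus the effort at which a decision first becomes possible is also the effort beyond which arbitrary dynamics become possible. One exceptional hyperedge is the minimum, because fully reciprocal hypernetworks have a Lyapunov function [5], [6]. The results are existence theorems. The hypernetwork depends on the flow and on $\pi$, and it may be large and have very unequal degrees.

Multistability [8], oscillations [9], heteroclinic cycles [10] and chaos [11] have been found in other models with higher-order interactions. The method of realizing prescribed vector fields goes back to Smale [12] and Poláčik [13], and Fiedler and Poláčik [14] showed that one nonlocal term can complicate the dynamics of a scalar parabolic equation. The closest results are the universality theorems for Hopfield networks of Funahashi and Nakamura [15], Vakulenko [16], and Vakulenko and Radulescu [17]. These use freely chosen asymmetric weights of both signs. Here the weights are positive and reciprocal outside one hyperedge, there are no external inputs, and the degree normalization limits the gain of each agent. For nearly symmetric networks with signed couplings, limit cycles were constructed in [18]. Chaos under weak non-reciprocity is studied for random high-dimensional systems in [19].

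Section II collects the tools, and Section III states the model. Section IV contains the results and their proofs. Section V gives an example, and Section VI concludes.

## II. Notation and Preliminaries

### A. Notation

The vector of ones is $\mathbb 1$, and $c^\pm=\max\{\pm c,0\}$. The bracket $[P]$ equals $1$ if $P$ holds and $0$ otherwise. Scalar functions act on vectors componentwise. Smooth means $C^\infty$, and a closed manifold is a smooth compact manifold without boundary.

### B. Invariant manifolds and approximation

Fix a closed Riemannian manifold $\mathcal M$, a smooth vector field $F$ on it, an integer $r\ge1$, and $\eta\in(0,1)$. These data are arbitrary throughout the paper. Choose $\ell>0$ such that the flow of every field within $C^r$-distance $\eta$ of $F$ satisfies $\|D\varphi_t\|\le e^{\ell|t|}$, and put $\mu=(r+1)\ell$.

**Definition 1.** A $C^{r+1}$ system $\dot z=X(z)$ on an open subset of $\mathbb R^n$ *realizes* $F$ through a $C^{r+1}$ embedding $\iota:\mathcal M\to\mathbb R^n$ if:

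- $\Sigma=\iota(\mathcal M)$ is invariant, and the induced field on $\mathcal M$ satisfies $\|\iota^*X-F\|_{C^r}<\eta$;
- the linearized flow on the normal bundle $\mathbb R^n/T\Sigma$ has norm $O(e^{-\mu't})$ for some $\mu'>\mu$.

Such a manifold is normally hyperbolic of order $r+1$. Every trajectory starting near it converges exponentially to a trajectory on it [20].

**Lemma 1.** *Suppose that a smooth system $\dot z=X(z)$ realizes $F$ through $\iota$.*

*(i) Every field sufficiently $C^{r+1}$-close to $X$ near $\Sigma$ realizes $F$, through an embedding that tends uniformly to $\iota$ as the field tends to $X$.*

*(ii) Consider $\dot z=Y(z,v,\tau)$, $\tau\dot v=Z(z,v,\tau)$, with $Y,Z$ smooth up to $\tau=0$. Suppose that a smooth map $\sigma$ satisfies, near $\Sigma$,*
$$Z(z,\sigma(z),0)=0,\qquad Y(z,\sigma(z),0)=X(z),$$
*and that $\partial_vZ(z,\sigma(z),0)$ is symmetric and negative definite. Then this system realizes $F$ for all small $\tau>0$, through an embedding that tends uniformly to $(\iota,\sigma\circ\iota)$.*

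*Proof.* Item (i) is the $C^{r+1}$ persistence theorem for normally hyperbolic manifolds [20, Thm 4.1]. The rate condition persists because it says that some time-$t$ map has normal norm less than $e^{-\mu t}$.

For (ii), Fenichel's theorem [21, Thm 9.1] gives a locally invariant graph $v=\sigma_\tau(z)$ over a neighborhood of $\Sigma$, with $\sigma_\tau\to\sigma$ in $C^{r+1}$. Apply (i) to the system on this graph. The normal linearization in the full space is block triangular, and its additional diagonal block is $\dot\xi=(\tau^{-1}\partial_vZ+O(1))\xi$. This block decays at a rate of order $1/\tau$. ∎

We also use the derivative form of Takens' theorem [22, Thm 3], [23]. Let $N=2\dim\mathcal M+1$. For a dense set of pairs of a smooth field $\tilde F$ and a smooth function $\tilde G$ on $\mathcal M$, the map
$$(\tilde G,L\tilde G,\dots,L^{N-1}\tilde G):\mathcal M\to\mathbb R^N \tag{1}$$
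is an embedding, where $L$ is differentiation along $\tilde F$.

The last tool is a standard approximation argument [24], which also works with small nonnegative weights.

**Lemma 2.** *Let $\sigma$ be smooth and not a polynomial on an open interval $I$. Let $Q\subset\mathbb R^N$ be compact and $\rho>0$. Every function that is smooth near $Q$ is a $C^{r+1}$ limit on $Q$ of linear combinations of functions $\sigma(\omega^Tu+b)$ with $\omega\in[0,\rho]^N$, $b\in I$ and $\omega^TQ+b\subset I$.*

*Proof.* Given a multi-index $\kappa$, choose $b\in I$ with $\sigma^{(|\kappa|)}(b)\ne0$. The forward difference quotients of order $\kappa$ in $\omega$ at $\omega=0$ converge to $\sigma^{(|\kappa|)}(b)u^\kappa$, together with their derivatives in $u$. Polynomials are dense. ∎

### C. Cooperative hypernetworks

A *cooperative hypernetwork* of order at most $h$ on $\{1,\dots,n\}$ is a family of subsets $e$ with $2\le|e|\le h+1$, called hyperedges, together with a weight $a_{i,e}>0$ for each member $i\in e$. A hyperedge with $k+1$ members is a *$k$-interaction*, and a 2-interaction is a *triad*. A hyperedge is *reciprocal* if $a_{i,e}$ does not depend on $i\in e$. The degree of agent $i$ is $\delta_i=\sum_{e\ni i}a_{i,e}$.

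## III. The decision-making model

The opinions $x_i\in\mathbb R$ evolve according to
$$\dot x_i=-\delta_ix_i+\pi\sum_{e\ni i}a_{i,e}\prod_{j\in e\setminus\{i\}}\psi(x_j),\qquad i=1,\dots,n, \tag{2}$$
where $\pi>0$ is the social effort. The origin is the deadlock state, and multiples of $\mathbb 1$ are consensus states.

**Assumption 1 (Nonlinearity).** The function $\psi:\mathbb R\to\mathbb R$ is real analytic, odd, and strictly concave on $(0,\infty)$, with $\psi'>0$, $\psi'(0)=1$ and $\psi(\pm\infty)=\pm1$.

**Assumption 2 (Hypernetwork).** The 1-interactions are reciprocal and form a connected graph on the agents.

Both assumptions hold from now on. Apart from analyticity, Assumption 1 is that of [1], and it covers $\psi=\tanh$. We study two kinds of classes, each with an associated polynomial $p$.

- *One triad.* The class $\mathcal T$ consists of the hypernetworks made of 1-interactions and exactly one triad. Put $p(s)=s$.
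- *Proportional influence.* Fix $\alpha_1,\dots,\alpha_h\ge0$ with sum $1$ and $0<\alpha_1<1$. The class $\mathcal P_\alpha$ consists of the hypernetworks in which each agent $i$ gives total weight $\alpha_k\delta_i$ to its $k$-interactions, for every $k$. Put $p(s)=\sum_k\alpha_ks^k$.

Let $\mathcal C$ be any one of these classes, and define
$$g(\varepsilon)=-\varepsilon+\pi p(\psi(\varepsilon)),\qquad \pi^*=\inf_{\varepsilon>0}\frac{\varepsilon}{p(\psi(\varepsilon))}. \tag{3}$$
For $\pi>\pi^*$, put $\bar\varepsilon=\sup\{\varepsilon>0:g(\varepsilon)>0\}$, which lies in $(0,\pi]$. For $\pi\le\pi^*$, put $\bar\varepsilon=0$. The class $\mathcal T$ has $\pi^*=1$.

**Remark 1.** System (2) is the model of [1] with tensor entries $a^{(k+1)}_{ij_1\dots j_k}=a_{i,e}/k!$ for $e=\{i,j_1,\dots,j_k\}$. For $h=2$, every member of $\mathcal P_\alpha$ satisfies all the assumptions of [1], with proportionality constant $\alpha_2/\alpha_1$, and $\pi^*$ is the threshold called $\pi_1^*$ there. Those assumptions require $a^{(3)}_{ijk}=a^{(3)}_{ikj}$, but they allow the members of a triad to weight it differently.

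## IV. Convergence and universality

We first give the conditions that force convergence (Section IV-A). We then reduce an arbitrary flow to a system with one scalar feedback (Section IV-B), and show how a hypernetwork can generate constant inputs internally (Section IV-C). The two main theorems follow in Sections IV-D and IV-E.

### A. Conditions that force convergence

Item (i) below refines the maximum-norm argument of [1, Thm 2]. Item (ii) is classical [5], [6].

**Lemma 3.** *(i) For a hypernetwork in $\mathcal C$, each trajectory of (2) converges to a consensus equilibrium or satisfies $\limsup_{t\to\infty}\|x(t)\|_\infty\le\bar\varepsilon$. In particular, all trajectories converge if $\pi\le\pi^*$, and they converge to the origin if $\pi<\pi^*$.*

*(ii) For any hypernetwork whose hyperedges are all reciprocal, and any $\pi$, each trajectory approaches the set of equilibria.*

*Proof.* Trajectories are bounded because $|\psi|<1$. Let $V=\|x\|_\infty$. If $|x_i|=V>0$, then
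$$\operatorname{sign}(x_i)\,\dot x_i\le\delta_i\,g(V). \tag{4}$$
For $\mathcal T$, this uses $\psi(V)^2\le\psi(V)$. Equality in (4) forces $x_j=x_i$ for every pairwise neighbor $j$ of $i$.

Since $g\le0$ on $[\bar\varepsilon,\infty)$, the function $\max\{V,\bar\varepsilon\}$ is nonincreasing. Suppose that its limit $\varepsilon$ exceeds $\bar\varepsilon$. Then $V=\varepsilon$ on the $\omega$-limit set. Along a complete trajectory in that set, a coordinate with $|x_i|=\varepsilon$ is at an extremum, so $\dot x_i=0$. Hence $g(\varepsilon)=0$ and (4) is an equality. Since the graph is connected, $x=\pm\varepsilon\mathbb 1$. The $\omega$-limit set is connected, so it is a single point. If $\pi<\pi^*$, then $g$ has no positive zero and this case cannot occur.

For (ii), write $a_e$ for the common weight of $e$ and put
$$E(x)=\sum_i\delta_i\int_0^{x_i}t\psi'(t)\,dt-\pi\sum_ea_e\prod_{j\in e}\psi(x_j).$$
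Then $\dot E=-\sum_i\psi'(x_i)\dot x_i^2$, and LaSalle's principle applies. ∎

### B. Reduction to one scalar feedback

A triad delivers one scalar signal to each of its members. The next lemma shows that one signal suffices. Its coordinates are related to those of nonlinear Luenberger observers [25], and its stabilizing term is the classical Gramian feedback [26], applied on the normal bundle.

**Lemma 4.** *Let $G:\mathcal M\to\mathbb R$ be continuous and $\eta'>0$. There are $\lambda_1,\dots,\lambda_N>\mu$ and a smooth scalar function $\phi$ such that*
$$\dot u_l=\lambda_l\,(-u_l+\phi(u)),\qquad l=1,\dots,N, \tag{5}$$
*realizes $F$ through an embedding $\iota$ with $|\phi\circ\iota-G|<\eta'$ and $|\iota_l-G|<\eta'$ for all $l$.*

*Proof.* Choose smooth $\tilde F,\tilde G$ with $\|\tilde F-F\|_{C^r}<\eta$ and $|\tilde G-G|<\eta'$ such that (1) is an embedding. Let $\lambda_l=l\lambda$ and
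$$\iota_l=\prod_{j\ne l}\Big(1+\frac L{\lambda_j}\Big)\tilde G,\qquad \phi_0=\prod_{j=1}^N\Big(1+\frac L{\lambda_j}\Big)\tilde G.$$
The polynomials $\prod_{j\ne l}(1+s/\lambda_j)$ form a basis of the polynomials of degree less than $N$. Therefore $\iota$ is an embedding. It satisfies $L\iota_l=\lambda_l(\phi_0-\iota_l)$. As $\lambda\to\infty$, the functions $\iota_l$ and $\phi_0$ tend uniformly to $\tilde G$. Fix $\lambda>\mu$ large enough for the stated bounds.

Extend $\phi_0\circ\iota^{-1}$ to a smooth function $\phi_1$ on a tubular neighborhood of $\Sigma=\iota(\mathcal M)$. With $\phi=\phi_1$, the manifold $\Sigma$ is invariant and carries $\tilde F$. It remains to make it attracting without changing $\phi$ on $\Sigma$.

For $u\in\Sigma$, let $u^t$ be its trajectory, let $\nu_u=(T_u\Sigma)^\perp$, and let $P_t:\nu_u\to\nu_{u^t}$ be the normal linearized flow for $\phi_1$. Put $b=(\lambda_1,\dots,\lambda_N)^T$, and let $\bar b(u)$ be its projection on $\nu_u$. Define
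$$c_t=P_t^{-1}\bar b(u^t),\qquad \Gamma(u)=\int_0^1e^{-4\mu t}c_tc_t^T\,dt.$$
The pair $(-\operatorname{diag}(b),b)$ is controllable, since the $\lambda_l$ are distinct and nonzero. The system
$$\dot\xi=\big(-\operatorname{diag}(b)+b\,D\phi_1(u^t)\big)\xi+bv$$
differs from it by a state feedback, so it is controllable on $[0,1]$. So is its quotient by the tangent spaces of $\Sigma$. Hence $\Gamma(u)$ is positive definite on $\nu_u$. It depends smoothly on $u$.

For small $\xi\in\nu_u$, set
$$\phi(u+\xi)=\phi_1(u+\xi)-\tfrac12\,\bar b(u)^T\Gamma(u)^{-1}\xi.$$
Write a solution of the new normal variational equation as $\xi=P_t\zeta$. Then $\dot\zeta=-\frac12c_tc_t^TW_t^{-1}\zeta$, where
$$W_t=P_t^{-1}\Gamma(u^t)P_t^{-T}=\int_t^{t+1}e^{-4\mu(s-t)}c_sc_s^T\,ds.$$
We have $\dot W_t\succeq4\mu W_t-c_tc_t^T$. Thus $V=\zeta^TW_t^{-1}\zeta=\xi^T\Gamma(u^t)^{-1}\xi$ satisfies
$$\dot V\le-(c_t^TW_t^{-1}\zeta)^2-4\mu V+(c_t^TW_t^{-1}\zeta)^2=-4\mu V.$$
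By compactness, $V$ is uniformly comparable to $|\xi|^2$. The normal rate is therefore at least $2\mu$. ∎

### C. From networks with inputs to hypernetworks

Let $\pi>\pi^*$. Then $g(\bar\varepsilon)=0$, and $g$ takes positive values arbitrarily close to $\bar\varepsilon$ on its left. By the mean value theorem, there are points $\hat\varepsilon\in(0,\bar\varepsilon)$, arbitrarily close to $\bar\varepsilon$, with $g(\hat\varepsilon)>0>g'(\hat\varepsilon)$. Fix one and put
$$\hat s=\psi(\hat\varepsilon),\qquad \gamma_0=\hat\varepsilon/\hat s,\qquad \gamma=\pi p(\hat s)/\hat s.$$
Strict concavity and $g(\hat\varepsilon)>0$ give $1<\gamma_0<\gamma$. This margin of gain is all that the constructions need.

Given $C\ge1$, a *reduced network* is a system
$$\dot x_i=-d_ix_i+\sum_jw_{ij}\psi(x_j)+c_i+\beta_i\prod_{j\in T\setminus\{i\}}\psi(x_j) \tag{6}$$
with the following properties. The matrix $w$ is symmetric and nonnegative, with zero diagonal. The inputs $c_i$ are real. The set $T$ has three elements, with $\beta_i>0$ on $T$ and $\beta_i=0$ elsewhere. Finally, every agent satisfies the budget condition
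$$\gamma^{-1}\sum_jw_{ij}+C(|c_i|+\beta_i)<d_i. \tag{7}$$

**Lemma 5.** *There is $C\ge1$, depending only on $\mathcal C,\psi,\pi,\hat\varepsilon$, with the following property. If a reduced network realizes $F$, then so does (2) for a hypernetwork in $\mathcal C$, obtained by adding a number of agents that depends only on $\mathcal C$. The original coordinates of the embedding change arbitrarily little. All hyperedges but one are reciprocal, and in that one the ratio of the largest to the smallest weight is $\max_T\beta_i/\min_T\beta_i$.*

*Proof.* For $\mathcal P_\alpha$, fix $q\ge2$ with $\alpha_q>0$ and let $q'=q$. For $\mathcal T$, read the construction with $h=1$, $\alpha_1=1$, $q=2$ and $q'=1$. The index $k$ ranges over the orders with $\alpha_k>0$. Choose $C\ge1$ with $C\pi\hat s^h\alpha_k\ge1$ for all such $k$.

Add $2h+4$ *anchors* $(j,\pm)$, with labels $j=1,\dots,h+2$. The target opinion of $(j,\pm)$ is $\pm\hat\varepsilon$. Write $B_0^+=\emptyset$ and, for $m\ge1$,
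$$B_m^\pm=\{(1,\pm),(2,+),\dots,(m,+)\}.$$

*Hyperedges containing original agents.* Put
$$\hat\beta_i=\frac{\beta_i}{\pi\hat s^{q-2}},\qquad \rho_{ik}=\alpha_k\Big(d_i-\gamma^{-1}\sum_jw_{ij}\Big)-[k=q']\hat\beta_i.$$
Introduce the following hyperedges.

- For each pair with $w_{ij}>0$ and each $k$, take $\{i,j\}\cup B^+_{k-1}$, with common weight $\alpha_kw_{ij}/\gamma$.
- For each $i$ and $k$, take $\{i\}\cup B_k^\pm$, with common weight $\frac12\big(\rho_{ik}\pm[k=1]\,c_i/(\pi\hat s)\big)$.
- Take $T\cup B^+_{q-2}$, with weight $\hat\beta_i$ for $i\in T$. Any anchors in it use the weight of one member of $T$.

These weights are positive by (7) and the choice of $C$. Each original agent has degree $d_i$. In the case of $\mathcal P_\alpha$, it gives weight $\alpha_kd_i$ to its $k$-interactions. When the anchors hold their target opinions, its equation (2) is exactly (6), because $\pi\sum_k\alpha_k\hat s^{k-1}=\gamma$.

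*Hyperedges among anchors.* Let $\mathcal E_k$ consist of all sets of $k+1$ anchors with distinct labels. Let $s_e$ be the product of the signs of the members of $e$. Each anchor belongs to $n_k=2^k\binom{h+1}k$ sets in $\mathcal E_k$, and half of these have $s_e=1$. Give $e\in\mathcal E_k$ the common weight
$$\frac{\alpha_k(1+\vartheta s_e)}{\tau n_k}+b_e,\qquad \vartheta=\gamma_0/\gamma\in(0,1).$$
The real numbers $b_e$ do not depend on $\tau$. They are chosen so that, for each anchor $i$, the sum of $b_e$ over $e\in\mathcal E_k$ containing $i$ cancels the weight that $i$ gives to the $k$-interactions in the list above.

This choice is possible because the indicator vectors of the sets in $\mathcal E_k$ span $\mathbb R^{2h+4}$. Indeed, given two anchors, there are $k$ others whose labels are distinct from each other and from those of the two. The span therefore contains all differences of coordinate vectors. It also contains a vector with nonzero sum.

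For small $\tau$, all weights are positive and each anchor gives total weight $\alpha_k/\tau$ to its $k$-interactions. The pairwise graph is connected. Hence the hypernetwork belongs to $\mathcal C$.

*Stability of the anchors.* An anchor $i$ obeys
$$\tau\dot x_i=-x_i+\pi\sum_k\frac{\alpha_k}{n_k}\sum_{e\in\mathcal E_k,\ e\ni i}(1+\vartheta s_e)\prod_{j\in e\setminus\{i\}}\psi(x_j)+\tau R_i(x),$$
with $R_i$ smooth and independent of $\tau$. Let $s_i$ be the sign of $i$. At the target opinions, the product equals $s_is_e\hat s^k$. For $\tau=0$, the right-hand side is then
$$s_i\big(-\hat\varepsilon+\vartheta\pi p(\hat s)\big)=0.$$
Its Jacobian in the anchor variables is $-I+S$. The matrix $S$ is symmetric, because $\psi'$ is even and these hyperedges are reciprocal. Its absolute row sums are at most
$$\pi p'(\hat s)\psi'(\hat\varepsilon)=1+g'(\hat\varepsilon)<1.$$
The Jacobian is thus negative definite, and Lemma 1(ii) completes the proof. ∎

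We fix this constant $C$ in what follows.

### D. Arbitrary dynamics of the collective opinion

The product $\psi(x_j)\psi(x_k)$ acts as a subtraction when $x_j$ and $x_k$ have opposite signs. We use the triad to subtract two increasing functions of the opinions of a large population. A path of agents then amplifies the difference and returns it to that population.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\mathcal C$ is $\mathcal T$ or a class $\mathcal P_\alpha$, and that $\pi>\pi^*$. For every $\mathcal M,F,r,\eta$ and every continuous $G:\mathcal M\to[-\bar\varepsilon,\bar\varepsilon]$, there is a hypernetwork in $\mathcal C$ such that:*

*(i) all hyperedges but one are reciprocal;*

*(ii) system (2) realizes $F$ through an embedding $\iota:\mathcal M\to\mathbb R^n$;*

*(iii) $\max_{\mathcal M}|\iota_i-G|<\eta$ for at least $(1-\eta)n$ agents $i$.*

*Proof.* Choose $\hat\varepsilon>\bar\varepsilon-\eta$. Apply Lemma 4, with small $\eta'$, to a truncation of $G$ with values in $(-\hat\varepsilon,\hat\varepsilon)$. This gives a system (5) realizing $F$, with $|\iota_l-G|<\eta$ for all $l$ and $|\phi|<\hat\varepsilon$ near $\Sigma$. By Lemma 5, it suffices to turn (5) into a reduced network in which almost all agents are copies of the $u_l$.

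*Step 1: amplification.* The map $f=\gamma_0\psi$ is increasing and bounded. Its fixed points are $0$ and $\pm\hat\varepsilon$, and $f'(0)=\gamma_0>1$. By Koenigs' linearization theorem [27], there is an analytic $K$ near $0$ with
$$K(0)=0,\qquad K'(0)=1,\qquad K(\gamma_0t)=f(K(t)).$$
The last identity extends $K$ to $\mathbb R$, with $K'>0$. The limits of $K$ at $\pm\infty$ are nonzero fixed points of $f$. So $K$ is a diffeomorphism onto $(-\hat\varepsilon,\hat\varepsilon)$. The iterates of $f$ satisfy
$$f^m(\gamma_0^{-m}t)=K\big(\gamma_0^mK^{-1}(\gamma_0^{-m}t)\big)\longrightarrow K(t) \tag{8}$$
as $m\to\infty$, locally uniformly with all derivatives.

*Step 2: subtraction.* Put $\theta=1/(4C)$. By Lemma 2 in the coordinates $\psi(u)$, the function $K^{-1}\circ\phi$ can be approximated in $C^{r+1}$ near $\Sigma$ by a finite sum
$$H(u)=\sum_j\zeta_j\,\psi\big(\omega_j^T\psi(u)+b_j\big),$$
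with $\omega_j\ge0$, $\|\omega_j\|_1\le1/4$ and $|b_j|<\theta$. For $m\ge2$, define the following functions of $u$:
$$\begin{aligned}
v_j&=\omega_j^T\psi(u)+b_j,\\
z_\pm&=\pm\theta+\frac{\gamma_0^{-m}}{\theta\psi(\theta)\psi'(\theta)}\sum_j\zeta_j^\mp\,\psi(v_j),\\
y_1&=\theta\big(\psi(z_+)\psi(z_-)+\psi(\theta)^2\big),\\
y_{k+1}&=\gamma_0\psi(y_k),\qquad 1\le k<m.
\end{aligned} \tag{9}$$
Taylor expansion gives $y_1=\gamma_0^{-m}H(u)+O(\gamma_0^{-2m})$ in $C^{r+1}$. By (8), $\gamma_0\psi(y_m)=f^m(y_1)$ tends to $K\circ H$ in $C^{r+1}$. Choose $H$ accurate enough, and then $m$ large. By Lemma 1(i), the system
$$\dot u_l=\lambda_l\big(-u_l+\gamma_0\psi(y_m)\big) \tag{10}$$
realizes $F$.

For each relation $x=\sigma$ in (9), the equation $\dot x=-x+\sigma$ satisfies (7). The left side of (7) is at most $1/2$ for $v_j$ and $y_1$. It equals $\gamma_0/\gamma$ for $y_{k+1}$, and it is $1/4+O(\gamma_0^{-m})$ for $z_\pm$. Equation (10) satisfies (7) as well.

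*Step 3: reciprocal ties.* To *promote* a quantity defined by $x=\sigma$ in (9), we make it a state variable with equation
$$\dot x=D(-x+\sigma)+R,$$
where $R$ is smooth and fixed before $D$ is chosen. Quantities not yet promoted remain defined by (9). By Lemma 1(ii), promotion preserves the realization of $F$ when $D$ is large. We perform four operations in order, fixing the constants of each before starting the next.

(a) Promote $z_+$ and $z_-$, with $R=\psi(y_1)\psi(z_\mp)-Cz_\pm$.

(b) Promote the $v_j$. If the equation of $z_\pm$ contains $w_{\pm,j}\psi(v_j)$, take
$$R=\sum_\pm w_{\pm,j}\big(\psi(z_\pm)-v_j\big).$$
Let $D_v$ be the rate used.

(c) Replace each $u_l$ by $n_0$ copies $u_{l,s}$. In the equations of the $v_j$, replace $\psi(u_l)$ by its average over the copies. Let
$$\dot u_{l,s}=\lambda_l\big(-u_{l,s}+\gamma_0\psi(y_m)\big)+\frac{D_v}{n_0}\sum_j\omega_{jl}\big(\psi(v_j)-u_{l,s}\big).$$
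The subspace on which the copies of each $u_l$ agree is invariant. The system on it is an $O(1/n_0)$ perturbation of the previous one, so Lemma 1(i) applies for large $n_0$. Differences between copies obey scalar linear equations and decay at rate at least $\lambda_l>\mu$. Hence the enlarged system realizes $F$.

(d) Promote $y_m,y_{m-1},\dots,y_1$, one at a time. For $y_m$, take
$$R=\gamma_0\sum_{l,s}\lambda_l\big(\psi(u_{l,s})-y_m\big).$$
For $y_k$ with $k<m$, take $R=\gamma_0D_{k+1}(\psi(y_{k+1})-y_k)$, where $D_{k+1}$ is the rate used for $y_{k+1}$.

Every pairwise coupling is now nonnegative and matched by an equal reverse coupling. The system has the form (6), with $T=\{y_1,z_+,z_-\}$. Each added term satisfies (7) with weak inequality, so adding it preserves (7). We have obtained a reduced network that realizes $F$.

The number of agents other than the $Nn_0$ copies, including the anchors of Lemma 5, was fixed before $n_0$. Each operation changes the $u$-coordinates of the embedding arbitrarily little. Taking $n_0$ large and applying Lemma 5 proves (i)–(iii). ∎

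The range of $G$ cannot be enlarged. By Lemma 3(i), no opinion leaves $[-\bar\varepsilon,\bar\varepsilon]$ on any nonconstant periodic orbit.

**Corollary 1.** *Under Assumptions 1 and 2, the following are equivalent for each class $\mathcal C$ and each effort $\pi$:*

*(a) $\pi>\pi^*$;*

*(b) some hypernetwork in $\mathcal C$ has a trajectory that does not converge;*

*(c) for every $\eta$, some hypernetwork in $\mathcal C$ has an exponentially stable periodic orbit on which all but a fraction $\eta$ of the agents move together between $\eta$-neighborhoods of $\bar\varepsilon$ and $-\bar\varepsilon$, with $\bar\varepsilon>0$;*

*(d) some hypernetwork in $\mathcal C$ has a hyperbolic attractor of positive topological entropy.*

*For $\mathcal P_\alpha$ with $\alpha_2>0$, we have $\pi^*<\pi_1:=1/\alpha_1$. For every $\pi\in(\pi^*,\pi_1)$, these attractors coexist with a locally asymptotically stable deadlock.*

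*Proof.* Each of (c) and (d) implies (b), and (b) implies (a) by Lemma 3. Assume (a). For (c), apply Theorem 1 to the unit rotation of the circle, with $G=\bar\varepsilon\cos$. For (d), apply it with small $\eta$ to the suspension of a hyperbolic automorphism of the 2-torus. This is a transitive, structurally stable Anosov flow of positive entropy.

If $\alpha_2>0$, then $p(\psi(\varepsilon))=\alpha_1\varepsilon+\alpha_2\varepsilon^2+O(\varepsilon^3)$, so $\pi^*<1/\alpha_1$. Row $i$ of the Jacobian at the origin has diagonal entry $-\delta_i$ and nonnegative off-diagonal entries with sum $\pi\alpha_1\delta_i$. The Jacobian is therefore Hurwitz for $\pi<\pi_1$. ∎

### E. Nearly reciprocal hypernetworks

The exceptional hyperedge in Theorem 1 may have very unequal weights. We now show that a large inequality is not needed for universality. The construction uses oscillations of small amplitude, and it does not give item (iii) of Theorem 1.

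**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\mathcal C$ is $\mathcal T$ or a class $\mathcal P_\alpha$, and that $\pi>\pi^*$. For every $\mathcal M,F,r,\eta$, there is a hypernetwork in $\mathcal C$ for which (2) realizes $F$, all hyperedges but one are reciprocal, and the weights of that one differ by a factor of at most $1+\eta$.*

*Proof.* We pass through quadratic systems
$$\dot z_i=-\chi_iz_i^2+\sum_{j=1}^mJ_{ij}z_j+b_i-[i=1]\,\kappa z_m,\qquad i=1,\dots,m, \tag{11}$$
with $\kappa>0$.

*Step 1: a triangular system.* Start from Lemma 4 with $G=0$. By Lemma 2, applied to the square root, and Lemma 1(i), we may assume that
$$\phi=\sum_j\zeta_jv_j,\qquad v_j=(\omega_j^Tu+c_j)^{1/2},$$
where $\omega_j\ge0$ and $v_j>0$ near $\Sigma$. Put $Q_\pm=\frac12\sum_j\zeta_j^\pm v_j$, so that $\phi=2(Q_+-Q_-)$. Consider
$$\begin{aligned}
\dot y&=D_3(-y-2s_2),\\
\dot u_l&=\lambda_l(-u_l+y),\\
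\dot v_j&=D_4(-v_j^2+\omega_j^Tu+c_j),\\
\dot s_1&=D_1(s_1+y+Q_-),\\
\dot s_2&=D_2(-s_2+s_1+Q_+).
\end{aligned}$$
Eliminate the fast variables $v$, $y$ and $s_2$, in this order. Their fast Jacobians are $-2\operatorname{diag}(v)$, $-1$ and $-1$. This leaves
$$y=-2(s_1+Q_+),\qquad \dot s_1=D_1(-s_1-2Q_++Q_-).$$
Eliminating $s_1$ then gives $y=\phi$, which is (5). Apply Lemma 1(ii) four times, choosing $D_1,D_2,D_3,D_4$ large in this order. The displayed system then realizes $F$.

With the variables ordered as displayed, it has the form (11). Here $\chi_i\ge0$, and $J$ is lower triangular with nonnegative off-diagonal entries.

*Step 2: symmetrization.* For small $\rho>0$, add $\rho$ to every $\chi_i$ and set $J_{ji}=\rho^{2(i-j)}J_{ij}$ for $i>j$. By Lemma 1(i), the system still realizes $F$. In the coordinates $\rho^iz_i$, the entries in positions $(i,j)$ and $(j,i)$ both become $\rho^{i-j}J_{ij}$. We may therefore assume that (11) realizes $F$, that all $\chi_i>0$, and that $J$ is symmetric with nonnegative off-diagonal entries.

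*Step 3: pairs of agents near a saddle-node bifurcation.* Since $\gamma>1$, we can choose a small $\theta>0$ with
$$\psi''(\theta)<0,\qquad C\theta<1,\qquad \frac1{\gamma\psi'(\theta)}+C\Big|\theta-\frac{\psi(\theta)}{\psi'(\theta)}\Big|<1. \tag{12}$$
Put $\hat\psi=(\psi-\psi(\theta))/\psi'(\theta)$. Then $\hat\psi(\theta+t)=t-\nu t^2+O(t^3)$, with $\nu>0$. For each $i$, introduce two agents:
$$\begin{aligned}
\dot x_i={}&\frac{\chi_i}{\nu\tau}\big(\theta-x_i+\hat\psi(x_i')\big)\\
&+2\Big(J_{ii}(x_i-\theta)+\sum_{j\ne i}J_{ij}\hat\psi(x_j)+\tau b_i-[i=1]\kappa\hat\psi(x_m)\Big),\\
\dot x_i'={}&\frac{\chi_i}{\nu\tau}\big(\theta-x_i'+\hat\psi(x_i)\big).
\end{aligned} \tag{13}$$
Substitute $x_i=\theta+\tau(z_i+\xi_i)$ and $x_i'=\theta+\tau(z_i-\xi_i)$. This gives
$$\begin{aligned}
\dot z_i&=-\chi_i(z_i^2+\xi_i^2)+\sum_jJ_{ij}(z_j+\xi_j)+b_i-[i=1]\kappa(z_m+\xi_m)+O(\tau),\\
\tau\dot\xi_i&=-(2\chi_i/\nu)\,\xi_i+O(\tau),
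\end{aligned}$$
with remainders that are smooth up to $\tau=0$. At $\tau=0$ and $\xi=0$ we recover (11). By Lemma 1(ii), system (13) realizes $F$ for all small $\tau$.

*Step 4: the triad.* The only pairwise coupling in (13) that is not nonnegative and symmetric is the term $-\kappa'\psi(x_m)$ in the equation of $x_1$, where $\kappa'=2\kappa/\psi'(\theta)$. Put $B=\kappa'/(\eta\psi(\theta))$, and add an agent with
$$\dot x_0=D(-x_0-\theta)+B\psi(x_1)\psi(x_m).$$
In the equation of $x_1$, replace $-\kappa'\psi(x_m)$ by
$$B\psi(\theta)\psi(x_m)+(1+\eta)B\,\psi(x_0)\psi(x_m).$$
To the equation of $x_m$, add
$$B\psi(\theta)\psi(x_1)+B\,\psi(x_0)\psi(x_1).$$
At $x_0=-\theta$, these two expressions equal $-\kappa'\psi(x_m)$ and $0$, respectively. So for each small $\tau$ and all large $D$, Lemma 1(ii) shows that the new system realizes $F$. It has the form (6), with $T=\{0,1,m\}$ and $(\beta_0,\beta_1,\beta_m)=(B,(1+\eta)B,B)$.

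It remains to check (7). For $x_i$ and $x_i'$, the terms proportional to $1/\tau$ satisfy it with a margin proportional to $1/\tau$, by (12). All other coefficients, including $B$, stay bounded as $\tau\to0$. So (7) holds for these agents when $\tau$ is small. For $x_0$ it reads $C(D\theta+B)<D$, which holds for large $D$. Lemma 5 completes the proof. ∎

**Remark 2.** Equalizing the weights of the exceptional hyperedge in Theorem 2 makes every trajectory approach the equilibria, by Lemma 3(ii). Above $\pi^*$, that convergence result therefore has no margin of robustness that is uniform over the class. In contrast, each individual realization in Theorems 1 and 2 persists under all sufficiently small changes of the weights and of $\pi$, by Lemma 1(i).

## V. Example

Take $\psi=\tanh$ and $\alpha_1=\alpha_2=1/2$. Then $\pi^*\approx1.44$ and $\pi_1=2$, as in the example of [1]. At $\pi=1.5$ we have $\bar\varepsilon\approx1.03$. The deadlock is locally stable, and there is no negative consensus equilibrium. Nevertheless, Corollary 1 gives a hypernetwork with a stable cycle on which 99% of the agents swing together between opinions close to $1.03$ and $-1.03$.

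At higher effort, periodic solutions already occur with four agents. Index the agents modulo 4 and give all six edges weight 2. Let agent $i$ give weight 4 to the triad $\{i,i+1,i+2\}$ and weight 1 to its other two triads. This hypernetwork has the same proportions as above.

For $s=\tanh\varepsilon\in(0,1)$, the state $-\varepsilon\mathbb 1$ is an equilibrium when $\pi=2\varepsilon/(s(1-s))$. Put $\beta=2\varepsilon(1+s)/s$. Both $\pi$ and $\beta$ increase with $s$. The Jacobian is circulant, with eigenvalues
$$-12+\beta(6-12s),\qquad -12-\beta(2-2s),\qquad -12+\beta(5s-2)\pm3\beta s\,\mathrm i.$$
The complex pair crosses the imaginary axis transversally at $s\approx0.844$, where $\pi\approx18.8$. The other two eigenvalues are negative there. Hopf's theorem gives a branch of nonconstant periodic solutions, whose stability we have not determined.

### A. What this means for social networks

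All hypernetworks in a class $\mathcal P_\alpha$ have the same consensus equilibria and the same thresholds $\pi^*$ and $\pi_1$. These data decide whether deadlock is inevitable. Above $\pi^*$, they cannot certify that the community will settle. A nearly unanimous vote is not such a certificate either, since the majority in Theorem 1 stays nearly unanimous while its opinion keeps changing.

The cause is the multiplicative form of the group interaction. Within a triad, the influence of one member on another has the sign of the third member's opinion. A group with positive weights can therefore act antagonistically, and it can do so while its members value it almost equally.

## VI. Conclusion

For a common real-analytic sigmoid, the deadlock threshold exactly separates guaranteed convergence from universal dynamics. This holds for cooperative hypernetworks with proportional influence of any order $h\ge2$, and for undirected graphs with a single triad. One non-reciprocal hyperedge is necessary and sufficient. It can steer almost the whole community over the largest possible range of opinions, or its departure from reciprocity can be arbitrarily small.

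We have not shown that these last two properties can hold in the same hypernetwork. The proofs also give no bounds on the number of agents, the spread of the degrees, or the size of the basins of attraction. Finding such bounds, and structural conditions other than reciprocity that restore convergence, are natural next steps.
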